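# PROXIMAL ORACLES FOR NONSMOOTH DIFFERENCE PROGRAMS: RANDOMIZED LOWER BOUNDS AND GOLDSTEIN COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-prox random reshuffling (PNRR) treats objectives $f+h_1-h_2$ through the proximity operator of $h_1$ and a subgradient of the convex function $h_2$. It makes a lifted criticality measure smaller than $\epsilon$ in $\mathcal O(\epsilon^{-2})$ epochs, in every dimension. We show that this guarantee cannot be extended to $(\delta,\epsilon)$-Goldstein stationarity of the objective, even by a randomized algorithm that has the proximity operators of both $h_1$ and $h_2$. First, if the Lipschitz constant of $h_1$ is unrestricted, no dimension-free bound exists. This holds at constant accuracy and initial gap, with $f=0$, with $h_1$, $h_2$ and $h_1-h_2$ convex, and with $h_2$ 3-Lipschitz. The cause is nondifferentiability, since PNRR has such a bound whenever $h_2$ is Lipschitz and differentiable. Second, let $f=0$, let $h_1$ and $h_2$ be $G$-Lipschitz with $h_1$ possibly nonconvex, and let the initial gap be $\Delta$. For $G\ge72\epsilon$ and $400\delta\epsilon\le\Delta\le\delta G^2/\epsilon$, the optimal dimension-free complexity is $\Theta(G^2\Delta\delta^{-1}\epsilon^{-3})$. Gradients alone attain this rate, so exact proximal steps give no worst-case gain. Both lower bounds use dimension $N^{\mathcal O(N)}$ against $N$ queries.

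## 1 INTRODUCTION

We study the oracle complexity of

$$\min_{x\in\mathbb R^d}P(x):=f(x)+h_1(x)-h_2(x),\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1}$$

where each $f_i$ is smooth, $h_1$ may be nonsmooth and nonconvex, and $h_2$ is convex. The PNRR method of Anonymous (2026) makes one reshuffled pass over the $f_i$ from $x_t$, with stepsize $\gamma_t$. Writing $g_t$ for the average gradient along that pass, it then sets

$$w_t\in\partial h_2(x_t),\qquad x_{t+1}\in\operatorname{prox}_{\alpha h_1}(x_t-\alpha g_t+\alpha w_t). \tag{2}$$

When $h_2=0$, PNRR reaches $\operatorname{dist}(0,\partial P(x))\le\epsilon$ with $\mathcal O(\epsilon^{-2})$ proximal calls. For general $h_2$, the same bound is proved for $\operatorname{dist}(0,\partial H(x,w))$, where $H(x,w)=f(x)+h_1(x)+h_2^*(w)-\langle x,w\rangle$ is a lifted function of the type used by Liu et al. (2019). The bound involves neither the dimension nor a Lipschitz constant of $h_1$. However, $H$ depends on how $P$ is decomposed, and the lifted measure can vanish where $P$ is linear with nonzero slope. We ask what the same oracles can guarantee about $P$ itself.

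**Difference-of-convex (DC) and proximal methods.** The gap between criticality and stationarity is well known (Pang et al., 2017). Rates for DC algorithms with two nonsmooth components use decomposition-dependent measures (Abbaszadehpeivasti et al., 2021). Random perturbations yield directionally stationary limit points (Feng & Yuan, 2026; Greenstein & Hallak, 2026), so one might expect randomization to close the gap cheaply. On the side of lower bounds, Hamaguchi et al. (2026) show that deterministic methods need $\Omega(\epsilon^{-2})$ proximal calls when $h_2=0$ and $h_1$ is convex.

**Goldstein stationarity.** The usual finite-time target for a Lipschitz objective is that of Goldstein (1977). Randomized gradient methods reach it with $\mathcal O(\delta^{-1}\epsilon^{-3})$ queries (Cutkosky et al., 2023), following Zhang et al. (2020). Kornowski (2026a) proved a matching lower bound in a first-order oracle model. Deterministic methods have no dimension-free guarantee (Jordan et al., 2023; Kornowski, 2026b; Ding & Yuan, 2026), although DC structure and a directional oracle restore one (Kong & Lewis, 2022). These lower bounds concern local oracles. They do not cover (2), because a proximal call solves a global minimization problem.

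**Contributions.** We prove two lower bounds for arbitrary randomized algorithms with exact proximal oracles. Table 1 compares them with earlier results.

- **No dimension-free bound under the assumptions of PNRR.** At fixed accuracy, initial gap and Lipschitz constant of $h_2$, finding a Goldstein stationary point can take $\Omega(\log d/\log\log d)$ queries. The functions $h_1$, $h_2$ and $P$ are all convex, and the Lipschitz constant of $h_1$ grows with $d$.
- **A tight bound for Lipschitz components.** When $h_1$ is Lipschitz but possibly nonconvex, the order $\delta^{-1}\epsilon^{-3}$ remains optimal with both proximity operators available, in the parameter range of Theorem 3.3.

Table 1: Dimension-free query complexity, showing the dependence on accuracy only.

| Source | Setting | Oracle | Target | Queries |
|---|---|---|---|---|
| Anonymous (2026) | Problem (1) | proximal | lifted measure | $\mathcal O(\epsilon^{-2})$ |
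| Hamaguchi et al. (2026) | $h_2=0$, deterministic | proximal | $\operatorname{dist}(0,\partial P)$ | $\Omega(\epsilon^{-2})$ |
| Cutkosky et al. (2023); Kornowski (2026a) | $P$ Lipschitz | first-order | Goldstein | $\Theta(\delta^{-1}\epsilon^{-3})$ |
| Theorem 3.1 | $h_1,h_2,P$ convex; Lipschitz bound on $h_2$ only | proximal | Goldstein | no bound |
| Theorem 3.3, in its range | $h_1,h_2$ Lipschitz, $f=0$ | proximal | Goldstein | $\Theta(\delta^{-1}\epsilon^{-3})$ |

Section 2 sets up the model, and Section 3 states the lower bounds. Section 4 gives the hard instances, and Section 5 concludes. All proofs are in the appendices.

## 2 STATIONARITY UNDER PROXIMAL ORACLES

**Assumption 2.1.** *Problem (1) satisfies the following conditions.*

*(i) Each $f_i$ is $L$-smooth.*

*(ii) $h_1$ is locally Lipschitz, and $h_2$ is finite and convex.*

*(iii) $f_i\ge f_{lb}$ for all $i$, $h_1-h_2\ge h_{lb}$, and $P(x_0)-f_{lb}-h_{lb}\le\Delta$.*

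These are the conditions of Anonymous (2026), except that $h_1$ is only lower semicontinuous there. Our lower bounds therefore apply to that class too.

**Definition 2.2 (Goldstein Stationarity).** *Let $\partial_\delta P(x)$ be the convex hull of the Clarke subgradients of $P$ at points within distance $\delta$ of $x$. The point $x$ is $(\delta,\epsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta P(x))\le\epsilon$.*

Any point within distance $\delta$ of a point with $\operatorname{dist}(0,\partial P)\le\epsilon$ is $(\delta,\epsilon)$-stationary. Lower bounds for Definition 2.2 thus carry over to these stronger targets.

All our hard instances have $f_i=0$ and $x_0=0$, so only access to $h_1$ and $h_2$ matters.

**Definition 2.3 (Proximal Oracle).** *A query at $z\in\mathbb R^d$ returns, for $i=1,2$, the value $h_i(z)$ and the sets*

$$\operatorname{prox}_{\alpha h_i}(z)=\operatorname*{argmin}_x\Big\{h_i(x)+\frac1{2\alpha}\|x-z\|^2\Big\}\quad\text{for all }\alpha>0.$$

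*A randomized algorithm chooses each query, and its output, as a measurable function of a random seed and the earlier replies.*

Queries may have any norm and obey no span condition. As $\alpha\downarrow0$, the quotient $(z-\operatorname{prox}_{\alpha h}(z))/\alpha$ tends to the minimum-norm subgradient if $h$ is convex. It tends to $\nabla h(z)$ if $h$ is Lipschitz and differentiable at $z$. Hence a reply contains these vectors, and two queries suffice for an update (2).

For comparison, we first record what a telescoping argument gives when $h_2$ is differentiable. The proof is in Appendix A.

**Proposition 2.4 (Differentiable $h_2$).** *Let Assumption 2.1 hold with $h_2$ differentiable and $G_2$-Lipschitz, $G_2>0$. Let $\alpha\le\frac1{4L}$ and $\gamma_t\le\frac1{2Ln}$, and put $m=\lceil4G_2/\epsilon\rceil$ and $D=\Delta\exp(8\alpha L^3\sum_tn^2\gamma_t^2)$. If*

$$T\ge m+\frac{8\alpha Dm^2}{\delta^2}+\frac{108D}{\alpha\epsilon^2},$$

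*then, for any permutations, one of the PNRR iterates $x_0,\dots,x_T$ is $(\delta,\epsilon)$-stationary.*

**Remark 2.5.** For small $\delta$, the choice $\alpha=\delta/G_2$ gives order $\delta^{-1}\epsilon^{-2}$. The bound uses no Lipschitz constant of $h_1$ and no modulus of continuity of $\nabla h_2$. Since convex functions are differentiable almost everywhere, it is tempting to think that random perturbations remove the differentiability hypothesis. The next section shows that they cannot.

## 3 LOWER BOUNDS FOR NONDIFFERENTIABLE $h_2$

### 3.1 Convex Components

The first result holds at constant accuracy. It is proved in Appendix C.1.

**Theorem 3.1 (No Dimension-Free Bound).** *There is an absolute constant $C$ with the following property. Let $M\ge3$ be an integer and $d\ge M^{CM}$. For every randomized algorithm making at most $M-2$ queries, there are $h_1,h_2:\mathbb R^d\to\mathbb R$ such that:*

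*(i) $h_1$, $h_2$ and $P=h_1-h_2$ are convex and semialgebraic;*

*(ii) $h_2$ is $3$-Lipschitz and $h_1$ is $5\sqrt M$-Lipschitz;*

*(iii) $P(0)-\min P=1$, and $P$ has a minimizer of norm $\sqrt2$;*

*(iv) with probability at least $\frac12$, the output $\hat x$ is not $(\frac14,\frac13)$-stationary and satisfies $P(\hat x)\ge P(0)$.*

**Remark 3.2.** Under Assumption 2.1, the number of queries therefore cannot be bounded in terms of $n,L,\Delta,G_2,\delta,\epsilon$. Proposition 2.4 gives such a bound as soon as $h_2$ is differentiable. A Kurdyka–Łojasiewicz assumption on $H$ does not exclude these instances, since they are semialgebraic.

### 3.2 Lipschitz Components

Bounding the Lipschitz constant of $h_1$ makes the complexity finite. The next theorem, proved in Appendix C.2, gives its order.

**Theorem 3.3 (Complexity for Lipschitz Components).** *There are absolute constants $c,C>0$ with the following property. Let $G\ge72\epsilon$ and $\Delta\ge400\delta\epsilon$, and put*

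$$N=\frac{G^2}{\epsilon^2}\min\Big\{\frac{\Delta}{\delta\epsilon},\frac{G^2}{\epsilon^2}\Big\}.$$

*Let $d\ge N^{CN}$. For every randomized algorithm making at most $cN$ queries, there are $G$-Lipschitz semialgebraic functions $h_1,h_2$ on $\mathbb R^d$, with $h_2$ convex, such that $P=h_1-h_2$ satisfies $P(0)-\inf P\le\Delta$ and the output fails to be $(\delta,\epsilon)$-stationary with probability at least $\frac12$.*

**Remark 3.4.** For a $G$-Lipschitz objective with gap at most $\Delta$, where $\Delta\ge\delta\epsilon$ and $G\ge\epsilon$, the method of Cutkosky et al. (2023) returns $\hat x$ with $\mathbb E\operatorname{dist}(0,\partial_\delta P(\hat x))\le\epsilon$. It uses $\mathcal O(G^2\Delta\delta^{-1}\epsilon^{-3})$ gradients at randomly perturbed points. Our oracle supplies these gradients almost surely, and $h_1-h_2$ is $2G$-Lipschitz. By Markov's inequality, Theorem 3.3 is therefore tight up to a constant when $\Delta\le\delta G^2/\epsilon$. In that range, $\delta=\epsilon$ gives order $\epsilon^{-4}$, against $\epsilon^{-2}$ for the lifted measure.

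## 4 HARD INSTANCES

Take $P=\max\{-y,-1\}$ and $h_2=2|y|$, where $y$ is the coordinate along an unknown direction. The oracle reveals nothing on $\{y=0\}$, which stops deterministic methods. One random query, however, reveals the direction. We replace this single kink by kinks in nested subspaces of rapidly decreasing dimension, so that a query exposes only the next one.

Several ingredients are classical. The maximum over hidden coordinates follows Nemirovski & Yudin (1983). Random rotations and chains follow Woodworth & Srebro (2016) and Carmon et al. (2020). Hiding a slope by a very small modification appears in Kornowski & Shamir (2022). The new ingredient is the nested convex mask (4), which makes a global proximal step as uninformative as a gradient.

### 4.1 Latches and Masks

Fix integers $M\ge3$ and $1\le K\le M$, and set

$$\rho=\frac1{120K},\quad \kappa=\frac{\rho}{2\sqrt M},\quad \eta=\frac{\kappa}{10M^2},\quad \Lambda=12\sqrt M,\quad \theta=\frac{\eta^4}{3\Lambda}.$$

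The coordinates of $x$ form $K$ consecutive *stages*. Stage $l$ consists of $M$ *blocks* followed by one scalar:

$$(\xi_{l,1},b_{l,1}),\ \dots,\ (\xi_{l,M},b_{l,M}),\ y_l.$$

Each $\xi_{l,j}$ is a scalar and each $b_{l,j}$ is a vector. If $\nu-1$ coordinates of $x$ come after block $(l,j)$, we require $\dim b_{l,j}\ge48KM\nu/\theta^2$. Since $1/\theta$ is polynomial in $M$, this is possible in every dimension $d\ge M^{CKM}$, with any surplus placed in $b_{1,1}$.

We omit $l$ when the stage is fixed. Let $r_j=\|b_j\|$. Let $R_j$ be the norm of all coordinates from block $j$ onward, including later stages. Let $R_{M+1}$ be the norm of all coordinates from $y$ onward.

Put $a_j=\sqrt M\xi_j$ and $\omega_j=\kappa r_j$. The *latch* of the stage is

$$Q(x)=\varphi_1\circ\cdots\circ\varphi_M(y), \tag{3}$$

where the maps $\varphi_j$ are all of one of two types:

$$\text{one-sided: }\ \varphi_j(t)=\min\{t,a_j-\omega_j\};\qquad \text{two-sided: }\ \varphi_j(t)=\max\{\min\{t,a_j-\omega_j\},\,t-2\omega_j\}.$$

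The *mask* of the stage is

$$A(x)=\max_{1\le j\le M+1}p_j(x),\qquad p_j=\frac1{\sqrt M}\sum_{i<j}|\xi_i|+\eta R_j+2|y|\,\mathbf 1_{\{j=M+1\}}. \tag{4}$$

The two functions cover complementary ranges of $\alpha$. A short proximal step cannot leave the flat part of the first unexplored map $\varphi_j$. In a step long enough to do so, the mask sets all deeper coordinates exactly to zero, unless they remain hidden anyway.

### 4.2 The Convex Instance

Take $K=1$ and the one-sided latch, so that $Q=\min\{y,\min_j(a_j-\omega_j)\}$ is concave. Define

$$P=\max\{-Q,-1\},\qquad h_2=A,\qquad h_1=P+h_2. \tag{5}$$

### 4.3 The Multistage Instance

Use two-sided latches. Put $s=1+\rho\|x\|$ and $y_0=13s$. Thresholds are measured in units of $s$ so that large queries gain nothing. With $\operatorname{med}$ denoting the median, let

$$V(y,s)=2\max\{-y,s\}+2\operatorname{med}\{0,\,13s-y,\,12s\},$$

$$\Gamma_l=\min\big\{Q_l+3s,\ y_{l-1}-7s,\ 7s-\max\{s,y_l,\dots,y_K\}\big\},\qquad \Gamma=\max\{0,\Gamma_1,\dots,\Gamma_K\}.$$

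Define

$$P=\sum_{l=1}^KV(y_l,s)+7s-\Gamma,\qquad h_2=\sum_{l=1}^K\big[3\max\{y_l,s\}+\max\{s,\,y_{l-1}+A_l\}\big],\qquad h_1=P+h_2. \tag{6}$$

The term $V$ drives $y_l$ upward once it has left $[-s,s]$. When $y_{l-1}$ is large and all later $y$'s are small, $\Gamma$ supplies the slope that starts stage $l$, and the latch $Q_l$ conceals its direction.

## 5 CONCLUSION

The lifted measure in the analysis of PNRR cannot be replaced by Goldstein stationarity under the same assumptions, for PNRR or for any randomized method with these oracles. With Lipschitz components, exact proximal steps do not improve on the gradient rate $\delta^{-1}\epsilon^{-3}$ in the range of Remark 3.4.

Two questions remain open. Our bounds grow only like $\log d/\log\log d$, and we do not know whether they hold in polynomial dimension. The full order $\delta^{-1}\epsilon^{-3}$ also uses a nonconvex $h_1$. For convex $h_1$, rescaling Theorem 3.1 gives only $\Omega(G^2/\epsilon^2)$.

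# APPENDIX

## A PROOF OF PROPOSITION 2.4

Put $d_t=x_{t+1}-x_t$, $e_t=g_t-\nabla f(x_t)$ and $W_t=P(x_t)-f_{lb}-h_{lb}$. The first two estimates follow Anonymous (2026).

Let $\ell$ be the largest distance from $x_t$ to an inner iterate. Then $\ell\le\gamma_t\sum_i\|\nabla f_i(x_t)\|+n\gamma_tL\ell$. Since $\frac1n\sum_i\|\nabla f_i(x_t)\|^2\le2LW_t$, we get

$$\alpha\|e_t\|^2\le\alpha L^2\ell^2\le\beta_tW_t,\qquad \beta_t=8\alpha L^3n^2\gamma_t^2.$$

The proximal inequality, smoothness of $f$, convexity of $h_2$ and Young's inequality give

$$W_{t+1}\le W_t-\frac{\|d_t\|^2}{8\alpha}+\alpha\|e_t\|^2.$$

Hence $W_t\le\Delta\prod_{i<t}(1+\beta_i)$ and $\Delta+\sum_t\beta_tW_t\le D$. It follows that $\sum_t\|d_t\|^2\le8\alpha D$ and $\sum_t\|e_t\|^2\le D/\alpha$.

The vector $w_t-g_t-d_t/\alpha$ is a Fréchet subgradient of $h_1$ at $x_{t+1}$. Because $h_2$ is differentiable, $w_t-w_{t+1}+\zeta_t$ is a Clarke subgradient of $P$ there, where $\zeta_t=\nabla f(x_{t+1})-g_t-d_t/\alpha$. Moreover $\|\zeta_t\|\le\frac5{4\alpha}\|d_t\|+\|e_t\|$, so $\sum_t\|\zeta_t\|^2\le27D/\alpha$.

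Take $\lfloor T/m\rfloor$ disjoint windows of $m$ consecutive epochs. By Cauchy–Schwarz, at most $8\alpha Dm/\delta^2$ windows have $\sum\|d_t\|>\delta$. At most $108D/(\alpha m\epsilon^2)$ have $\frac1m\sum\|\zeta_t\|>\epsilon/2$. Some window therefore has neither property. Its iterates lie within $\delta$ of its first point, and the average of its subgradients has norm at most $2G_2/m+\epsilon/2\le\epsilon$. □

## B AUXILIARY RESULTS

### B.1 Latch and Mask Estimates

Fix a stage. The following facts are immediate from (3) and (4). Unless stated otherwise, they hold for both types of latch.

- Each $\varphi_j$ is continuous and piecewise linear with slopes $0$ and $1$. It is constant on $[a_j-\omega_j,a_j+\omega_j]$, and $\min\{t,a_j-\omega_j\}\le\varphi_j(t)\le t$.
- Let $u$ have $y=1$ and all $\xi_j=M^{-1/2}$ in this stage, and zeros elsewhere. Then $\|u\|=\sqrt2$ and
$$Q(x+tu)=Q(x)+t. \tag{7}$$
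- Each $\varphi_j$ is 1-Lipschitz in $(t,a_j)$ for the maximum norm and 2-Lipschitz in $\omega_j$. Thus $Q$ is $(\sqrt M+\rho)$-Lipschitz. A two-sided latch also satisfies $y-\rho\|x\|\le Q\le y$.
- $A$ is convex, nonnegative and 3-Lipschitz, with $A(0)=0$. It is nondecreasing in the absolute value of each coordinate.

The next lemma says that a latch passes its input through only if the $r_j$ are controlled by the $\xi_j$ and that input.

**Lemma B.1 (Transmission).** *Let $k\le M$, and suppose $\varphi_1\circ\cdots\circ\varphi_k$ is not constant on any neighborhood of $t$. For $j\le k$, put $S_j=M^{-1/2}\sum_{i=j}^k|\xi_i|$. Then*

$$\eta\sum_{i=j}^k(r_i+|\xi_i|)\le\tfrac12(|t|+S_j). \tag{8}$$

*Proof.* Let $t_{k+1}=t$ and $t_i=\varphi_i(t_{i+1})$, so that $t_i\le t$. No $\varphi_i$ is constant near $t_{i+1}$, and hence $\omega_i\le|t_{i+1}-a_i|$.

If $t_{i+1}\le a_i-\omega_i$, then $t_i=t_{i+1}$. Otherwise the latch is two-sided and $t_{i+1}\ge a_i+\omega_i$, so

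$$t_i=t_{i+1}-2\omega_i\ge2a_i-t_{i+1}\ge2a_i-t.$$

Put $b=|t|+MS_j$, which bounds $|t|$ and all $|a_i|$ with $j\le i\le k$. Downward induction gives $|t_i|\le3b$ for $i\ge j$. Thus $\kappa r_i\le4b$ for $j\le i\le k$. The sum in (8) is then at most $4Mb/\kappa+\sqrt MS_j\le5M^2(|t|+S_j)/\kappa$, and $\eta=\kappa/(10M^2)$. □

A *position* is a pair $(m,k)$ with $1\le m\le K$ and $1\le k\le M-1$. Fix one and work in stage $m$. Write $x=x^\circ+x^\perp$, where $x^\circ$ keeps all coordinates up to and including block $(m,k)$. Put $R=\|x^\perp\|=R_{k+1}$.

The map $F=\varphi_1\circ\cdots\circ\varphi_k$ depends only on $x^\circ$. The bounds on $\varphi_j$ give

$$Q(x)=F(t)\ \text{ for some }t\le y\text{ in }I_R:=[-2\sqrt MR,\,2\sqrt MR],\qquad Q(x^\circ)=F(0). \tag{9}$$

**Lemma B.2 (The Mask Dominates).** *If $F$ is not constant on $I_R$, then*

$$A(x)-A(x^\circ)-\big(Q(x)-Q(x^\circ)\big)_+\ge\eta^3R.$$

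*Proof.* We first show that

$$A(x)-A(x^\circ)\ge2\big(Q(x)-Q(x^\circ)\big)_+. \tag{10}$$

If $y\le0$, then $Q(x)\le Q(x^\circ)$ by (9), while $A(x)\ge A(x^\circ)$.

If $y>0$, replace $y$ by $t$ and let $t$ increase from $0$ to $y$. Along this segment $A$ is nondecreasing, and $Q$ has slope $0$ or $1$. Where the slope is $1$, Lemma B.1 applied to all $M$ maps gives, for every $j\le M$,

$$p_j-p_{M+1}=\eta(R_j-R_{M+1})-S_j-2t\le\tfrac12(t+S_j)-S_j-2t<0.$$

There $A=p_{M+1}$, which has slope at least $2$. Integrating, and using the case $y=0$, proves (10).

Next, choose $j\le k+1$ with $A(x^\circ)=p_j(x^\circ)$. This is possible because all later pieces equal $p_{k+1}$ at $x^\circ$. Put $R'=R_j(x^\circ)$. We claim that $\eta R'\le2\sqrt MR$.

For $j=k+1$ we have $R'=0$. For $j\le k$, apply Lemma B.1 to $F$ at a point of $I_R$ where it is not locally constant. This gives $\eta R'\le\sqrt MR+S_j/2$. The inequality $p_j(x^\circ)\ge p_{k+1}(x^\circ)$ gives $S_j\le\eta R'$, and the claim follows. Therefore

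$$A(x)-A(x^\circ)\ge\eta\big(\sqrt{R'^2+R^2}-R'\big)\ge\frac{\eta R^2}{2R'+R}\ge\frac{\eta^2R}{5\sqrt M}\ge2\eta^3R.$$

Averaging this with (10) completes the proof. □

### B.2 Information in One Query

Call $x$ *steep at block $j$* if

$$|\xi_j|+R_{j+1}\le\theta r_j.$$

Steepness at block $k+1$ depends only on $x^\perp$, is preserved by scaling $x^\perp$, and holds when $x^\perp=0$.

Let $A^\flat(x^\circ,R)=\max_{j\le k+1}p_j(x)$. It depends only on the displayed arguments and is nondecreasing in $R$. If $x$ is steep at block $k+1$, then $p_j-p_{k+1}\le(4\theta-\eta)r_{k+1}\le0$ for all $j\ge k+2$. Hence

$$A(x)\ge A^\flat(x^\circ,R),\quad\text{with equality if $x$ is steep at block }k+1. \tag{11}$$

**Definition B.3 (Shielded Function).** *A function $h$ is shielded at $(m,k)$ if there is a function $B(x^\circ,R,\sigma,\tau)$, defined for $R,\sigma\ge0$ and $\tau\in\mathbb R$, such that:*

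*(S1) $h(x)\ge B(x^\circ,R,A(x),Q(x))$, with equality if $x$ is steep at block $k+1$;*

*(S2) $B$ is nondecreasing in $R$ and in $\sigma$;*

*(S3) for each $(x^\circ,R)$, either $B$ does not depend on $\tau$, or $B=\sigma+\psi(\tau)$ with $\psi$ nonincreasing and 1-Lipschitz.*

**Lemma B.4 (One Query).** *Let $h$ be $\Lambda$-Lipschitz and shielded at $(m,k)$. Let $z$ be steep at blocks $k$ and $k+1$, and put $Z=\|z^\perp\|$. Then $h(z)$ depends only on $(z^\circ,Z)$. Moreover, for every $\alpha>0$,*

$$\operatorname{prox}_{\alpha h}(z)=\{x^\circ+\lambda z^\perp:(x^\circ,\lambda)\in\mathcal S\},$$

*where the set $\mathcal S$ depends only on $(z^\circ,Z,\alpha)$.*

*Proof.* Call $x$ *blocked* if $B(x^\circ,R,\cdot,\cdot)$ does not depend on $\tau$, or if $F$ is constant on $I_R$. This is a property of $(x^\circ,R)$, and it holds when $R=0$. Define

$$h^\flat(x^\circ,R)=B\big(x^\circ,R,A^\flat(x^\circ,R),F(0)\big).$$

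For blocked $x$, (9), (11), (S1) and (S2) give

$$h(x)\ge h^\flat(x^\circ,R)\ge h(x^\circ), \tag{12}$$

and the first inequality is an equality if $x$ is steep at block $k+1$.

For unblocked $x$, take $\psi$ from (S3) at $(x^\circ,R)$. By (S1), $h(x)\ge A(x)+\psi(Q(x))$. By (S1) and (S2), $h(x^\circ)\le A(x^\circ)+\psi(Q(x^\circ))$. Lemma B.2 then gives

$$h(x)\ge h(x^\circ)+\eta^3R. \tag{13}$$

Now let $x\in\operatorname{prox}_{\alpha h}(z)$, a nonempty set since $h$ is Lipschitz. Suppose that $x$ is unblocked, so $R>0$. Comparing $x$ with $x^\circ$ and using (13) gives $\eta^3R\le(2RZ-R^2)/(2\alpha)$. Hence $\alpha<Z/\eta^3$.

Comparing $x$ with $z$ gives $\|x-z\|\le2\alpha\Lambda$. With $r=r_k(z)$, steepness gives $Z\le\theta r$, so $\|x-z\|\le\frac23\eta r$. Consequently $|\xi_k(x)|\le\eta r$, $R\le\eta r$ and $r_k(x)\ge r/2$. At $x$ we therefore have

$$|a_k|+2\sqrt MR\le3\sqrt M\eta r\le\kappa r/2\le\omega_k.$$

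Thus $\varphi_k$, and hence $F$, is constant on $I_R$. This is a contradiction, so every proximal point is blocked. The same estimate shows that $z$ is blocked, which gives $h(z)=h^\flat(z^\circ,Z)$.

If $Z=0$, then (12) forces $x^\perp=0$. If $Z>0$, consider $x^\circ+Rz^\perp/Z$. This point is blocked and steep at block $k+1$, so its $h$-value is at most $h(x)$. It is strictly closer to $z$ unless it equals $x$. In both cases $x=x^\circ+\lambda z^\perp$ with $\lambda\ge0$.

We may therefore take $\mathcal S$ to be the set of minimizers of

$$h^\flat(x^\circ,\lambda Z)+\frac{\|x^\circ-z^\circ\|^2+(\lambda-1)^2Z^2}{2\alpha}$$

over those $x^\circ$ and $\lambda\ge0$ for which $(x^\circ,\lambda Z)$ is blocked. □

### B.3 Random Rotations

**Lemma B.5 (Hiding).** *Let $h_1,h_2$ be $\Lambda$-Lipschitz and shielded at every position. For every randomized algorithm making at most $K(M-1)-1$ queries, there is an orthogonal matrix $U$ with the following property. On the instance $h_i(U^\top\cdot)$, the output $\hat x$ has $U^\top\hat x$ steep at block $(K,M-1)$ with probability at least $\frac12$.*

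*Proof.* Pad the run and count the output as a final query, so that there are $K(M-1)$ queries. Pair the $i$th query with the $i$th position in lexicographic order. Fix the seed and draw $U$ from the Haar distribution. Let $U_i$ consist of the columns for all coordinates up to and including the block at position $i$, with $U_0$ empty.

Consider a simulated run in which the $i$th query $z_i$ is answered by the formulas of Lemma B.4 at position $i$, rotated by $U$. If a reply is not a valid input for the algorithm, set all later queries to zero. The formulas use only $U_i$, $U_i^\top z_i$ and $z_i-U_iU_i^\top z_i$. Hence $z_i$ is a function of $U_{i-1}$.

Conditionally on $U_{i-1}$, the remaining coordinates of $U^\top z_i$ are zero or uniform on a sphere. Steepness is scale invariant and holds at zero, so it suffices to test it on a standard Gaussian vector.

Take a block with $\dim b_j=q$ that is followed by $\nu-1$ coordinates. Markov's and Chebyshev's inequalities give

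$$\Pr\big[(|\xi_j|+R_{j+1})^2>\theta^2q/2\big]\le\frac{4\nu}{\theta^2q},\qquad \Pr\big[r_j^2<q/2\big]\le\frac8q.$$

Steepness at this block thus fails with probability at most $12\nu/(\theta^2q)\le1/(4KM)$.

By a union bound, with probability at least $\frac12$ every $U^\top z_i$ is steep at both blocks required by its position. On this event, Lemma B.4 and induction show that the simulated and real runs coincide. Averaging over the seed and applying Fubini's theorem gives a fixed $U$. □

## C PROOFS OF THE LOWER BOUNDS

We use the following test. Suppose that $P$ is Lipschitz, $\|v\|\le\sqrt2$, and $\langle\nabla P,v\rangle\le-\frac12$ at every differentiability point in the open ball of radius $\frac13$ about $z$. Taking limits and convex combinations extends this inequality to all of $\partial_{1/4}P(z)$. Hence

$$\operatorname{dist}(0,\partial_{1/4}P(z))\ge\frac1{2\sqrt2}>\frac13. \tag{14}$$

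### C.1 Proof of Theorem 3.1

Use instance (5). Parts (i) and (ii) follow from the concavity of $Q$ and the facts in Appendix B.1. Since $P(0)=0$, $P(u)=-1$ and $P\ge-1$, part (iii) holds.

Both components are shielded at every position, with $B=\sigma+\max\{-\tau,-1\}$ for $h_1$ and $B=\sigma$ for $h_2$. By Lemma B.5, it remains to prove the two claims in (iv) for a point $z$ that is steep at block $M-1$.

Put $r=r_{M-1}(z)$. Then $y(z)\le\theta r$ and

$$Q(z)\le(\sqrt M\theta-\kappa)r\le-\kappa r/2.$$

In particular, $P(z)\ge0=P(0)$.

If $\theta r\le\frac12$, then $Q\le y<1$ on the ball of radius $\frac13$ about $z$. Otherwise $Q(z)\le-\kappa/(4\theta)\le-\sqrt M$, and the Lipschitz bound on $Q$ again gives $Q<1$ on that ball. Thus $P=-Q$ there, and (7) yields (14) with $v=u$. □

### C.2 Proof of Theorem 3.3

We establish three properties of instance (6) and then rescale it.

**Lemma C.1 (Regularity).** *The function $h_2$ is convex, both $h_1$ and $h_2$ are $\Lambda$-Lipschitz, and $P(0)-\inf P\le33K$.*

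*Proof.* Convexity of $h_2$ follows from that of $s$ and the $A_l$. Since $V\ge0$ and $0\le\Gamma\le6s$, we have $P\ge0$ and $P(0)\le26K+7\le33K$.

Treat $s$ as a separate variable, with $y_0=13s$. The slope of $V$ in $s$ lies in $[0,28]$, and that of $7s-\Gamma$ lies in $[0,14]$. Hence

$$P\text{ is nondecreasing and }42K\text{-Lipschitz in }s. \tag{15}$$

Also, $V$ is nonincreasing and 2-Lipschitz in $y$. Thus $P$ has Lipschitz constant at most $2\sqrt K+\sqrt M+\rho+42K\rho\le4\sqrt M$.

Apart from the terms $\eta R_j$, each $A_l$ is $\sqrt5$-Lipschitz in the coordinates of its own stage. So $h_2$ has Lipschitz constant at most $(4+\sqrt5)\sqrt K+K\eta+(4K+12)\rho\le8\sqrt M$. Adding the two bounds gives the claim for $h_1$. □

**Lemma C.2 (Shielding).** *Both $h_1$ and $h_2$ are shielded at every position $(m,k)$.*

*Proof.* For either function, obtain $B$ from (6) by three substitutions:

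- replace $A_m$ and $Q_m$ by $\sigma$ and $\tau$;
- set the remaining occurrences of $y_l$ with $l\ge m$, and of $A_l$ with $l>m$, to zero;
- delete $\Gamma_l$ for $l>m$.

The result depends on $x^\perp$ only through $R$, which enters through $s$ and the $A_l$ with $l<m$. These quantities are nondecreasing in $R$. As in (15), $B$ is nondecreasing in each of them and in $\sigma$. This proves (S2).

For $h_2$, $B$ does not involve $\tau$. The same is true for $h_1$ when $y_{m-1}\le7s$, because then $\Gamma_m\le0$. When $y_{m-1}>7s$, we have $\max\{s,y_{m-1}+\sigma\}=y_{m-1}+\sigma$, and $-\Gamma$ is nonincreasing and 1-Lipschitz in $\tau$. This proves (S3).

The inequality in (S1) is clear for $h_2$. For $h_1$, the substitutions can only increase $\Gamma_l$ for $l\le m$, while $\Gamma_l\le(y_{l-1}-s)_+$ for $l>m$. So they lower $\Gamma$ by at most $\sum_{l\ge m}(y_l-s)_+$. This is offset by

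$$V(y,s)+3\max\{y,s\}\ge V(0,s)+3s+(y-s)_+,$$

applied to each $y_l$ with $l\ge m$. The remaining altered terms satisfy $\max\{s,y_{l-1}+A_l\}\ge s$.

Finally, let $x$ be steep at block $(m,k+1)$. The coordinates from $y_m$ onward then have norm at most $\theta\|x\|\le s/4$. Thus $|y_l|\le s/4$ for $l\ge m$. For $l>m$ we also have $y_{l-1}+A_l\le s$ and $\Gamma_l<0$. None of the substitutions changes the value, so equality holds in (S1). □

**Lemma C.3 (Nonstationarity).** *If $|y_K|\le s$ at $z$, then $z$ is not $(\frac14,\frac13)$-stationary.*

*Proof.* On the ball of radius $\frac13$ about $z$, each $y_l$ with $l\ge1$ differs from its value at $z$ by at most $\frac13$, and $s\ge1$ differs by at most $\frac1{360}$. By (15), along a direction of norm at most $\sqrt2$, the variation of $s$ adds at most $42\sqrt2K\rho<\frac12$ to the slope of $P$. To apply (14), it suffices to find one such direction with slope at most $-1$ throughout the ball when $s$ is frozen.

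Suppose first that at $z$ some $l\ge1$ has $y_l\le-\frac32s$ or $\frac32s\le y_l\le\frac{25}2s$. Throughout the ball, $y_l<-s$ or $s<y_l<13s$, respectively. Thus $V(y_l,s)$ has slope $-2$ in $y_l$. Since $\Gamma$ is 1-Lipschitz in $y_l$, the coordinate direction of $y_l$ works.

Otherwise each index is *low*, meaning $|y_l|<2s$ throughout the ball, or *high*, meaning $y_l>12s$ throughout the ball. Index $0$ is high and index $K$ is low. Let $l-1$ be the last high index.

Because $y_l-s\le Q_l\le y_l$, we have $0<Q_l+3s<5s$. The other two entries of $\Gamma_l$ exceed $5s$. For $i<l$ the third entry of $\Gamma_i$ is negative, and for $i>l$ the second entry is negative. Hence $\Gamma=Q_l+3s$ on the ball.

Take $v$ to be the vector $u$ of stage $l$. Along $v$, the latch $Q_l$ has slope $1$ by (7), and no term $V$ increases. □

We can now prove the theorem. Choose

$$M=\Big\lfloor\frac{G^2}{(36\epsilon)^2}\Big\rfloor\ge4,\qquad K=\min\Big\{M,\Big\lfloor\frac{\Delta}{400\delta\epsilon}\Big\rfloor\Big\}\ge1.$$

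Then $KM\le N$, so the dimension suffices. Also $K(M-1)-1\ge KM/2\ge cN$ for an absolute constant $c>0$.

Replace each $h_i$ by $12\delta\epsilon\,h_i(U^\top x/(4\delta))$. By Lemma C.1, the new functions have Lipschitz constant at most $3\epsilon\Lambda\le G$, and the gap is at most $396\delta\epsilon K\le\Delta$. The rescaling maps proximal queries to proximal queries. It also identifies $(\delta,\epsilon)$-stationarity with $(\frac14,\frac13)$-stationarity of the unscaled instance.

By Lemmas B.5 and C.2, there is a $U$ for which $z=U^\top\hat x/(4\delta)$ is steep at block $(K,M-1)$ with probability at least $\frac12$. On that event, $|y_K|\le\theta\|z\|\le s$. Lemma C.3 then shows that $\hat x$ is not $(\delta,\epsilon)$-stationary. □
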